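# Age of Computing on Task Graphs: A Freshness–Throughput Law and a Phase Transition under Poisson Arrivals and Hard Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract.** In communication and computation cooperative networks (3CNs), a task that misses a hard deadline consumes resources but brings no fresh result. The Age of Computing (AoC) measures the resulting staleness. It is hard to evaluate because successive deadline misses are strongly dependent. We study the average AoC on an arbitrary finite acyclic graph of first-come, first-served servers, with Poisson arrivals and finite-variance service times. At load $\rho$, we determine it up to constant factors from the computation throughput at loads up to $\rho$. The lower bound requires a deadline of at most $K/(1-\rho)$ mean bottleneck service times. The constants depend only on $K$, the number of servers and a second-moment bound. For independent exponential service times, a variant covers all deadlines. For a fixed network and an attainable deadline, we prove that as $\rho\uparrow1$ the throughput is $(1-\rho)^{\theta+o(1)}$ and the AoC is $(1-\rho)^{-\max\{2,\theta\}+o(1)}$, where $\theta$ depends only on the bottlenecks. When $\theta<2$, we identify the exact leading constant of the AoC, which does not depend on the deadline. Finally, we classify all graphs with independent exponential service times. In heavy traffic, the AoC is of the order of the inverse throughput except for exactly four bottleneck patterns: one server, two in series, two in parallel, and three in parallel.

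## I. Introduction

An offloaded task in a 3CN passes through links and processors, some in sequence and some in parallel. Its result is often useful only if it returns before a deadline. Chen, Zhuang and Yang [1] introduced the AoC for this setting. Under their hard deadline, every task is served in full, late results are discarded, and the AoC is the age of the newest result that was on time.

For one transmitter followed by one processor, [1] expresses the average AoC through correlated quantities that it does not evaluate exactly. It then obtains a light-traffic approximation by treating deadline misses as independent. That approximation suggests that computation throughput can stand in for freshness. General dependency graphs are left as an open direction.

This paper asks how throughput determines freshness on a general graph when the dependence between misses is kept. The answer involves the throughput at all lower loads. Whether the throughput at the operating load suffices depends on how the bottlenecks are arranged.

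### A. Related Work

Earlier results come from freshness analysis and from the probability theory of queueing networks.

*1) Freshness with Deadlines and in Networks:* The Age of Information (AoI) is surveyed in [2]. Deadlines at a single server are studied in [3], [4]. There, expired packets are removed from the buffer, which relieves congestion. In the AoC model, late tasks keep delaying their successors. Peak AoI has been analyzed for tandem queues [5] and multipath systems [6]. The closest work is [1]. We know of no earlier matching bounds on the hard-deadline AoC of a network in heavy traffic.

*2) Fork–Join Networks and Survival Probabilities:* Acyclic fork–join networks are treated in [7], and their Brownian limits in [8]. Brownian last-passage limits of tandems appear in [9]. These limits resolve delays of order $1/(1-\rho)$. A fixed deadline vanishes on that scale, so they do not by themselves give the throughput or the AoC. The exponent $3/2$ that appears below for two parallel exponential servers is already present in the exact solution of Flatto and Hahn [10].

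Our classification uses the pursuit problem of Bramson and Griffeath [11], in which $d$ Brownian predators chase one Brownian prey. The mean capture time is infinite for $d\le3$. It is finite for $d\ge5$ by Li and Shao [12], and for $d=4$ by Ratzkin and Treibergs [13].

We also borrow three ideas of proof. Proposition 1 is modeled on Kesten's scaling relation for percolation [14]. Lemma 4 is an inequality version of the classical formula for mean hitting times from stationarity [15]. Lemma 1 uses the truncation argument for the Hsu–Robbins theorem [16].

### B. Contributions

All results assume Poisson arrivals and independent, identically distributed service vectors with finite second moments.

We first prove a freshness–throughput law for every finite task graph (see Theorem 1). It gives the average AoC up to constant factors when the deadline is $O(1/(1-\rho))$. The service times of one task at different nodes may be arbitrarily dependent. For independent exponential service times, we remove the restriction on the deadline (see Theorem 2).

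We then fix the network and the deadline and let the load tend to one. We prove that the throughput has an exponent $\theta$, and that the AoC has a phase transition at $\theta=2$ (see Theorem 3). Below the transition we obtain exact asymptotics. We also prove a dichotomy: either the AoC is of the order of the inverse throughput, or no fixed extension of the deadline improves it to first order (see Theorem 4).

Finally, for independent exponential service times, we decide which alternative holds on every graph (see Theorem 5). The two-stage system of [1] always falls in the second one (see Corollary 1).

Section II gives the model. Section III states the law, Section IV treats heavy traffic, and Section V concludes. The proofs are in the appendices.

## II. Age of Computing on a Task Graph

### A. Definition

A *task graph* is a set $V$ of $n$ nodes with a strict partial order $\prec$, the reachability order of a directed acyclic graph. Each node is a link or processor with an infinite first-come, first-served queue. Task $k$ arrives at time $\tau_k$ and needs service $S_{k,v}\ge0$ at each node $v$. It leaves $v$ at time

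$$D_{k,v}=S_{k,v}+\max\Big\{\tau_k,\ D_{k-1,v},\ \max_{u\prec v}D_{k,u}\Big\}.\tag{1}$$

Its completion time is $\tau_k'=\max_vD_{k,v}$, and its delay is $T_k=\tau_k'-\tau_k$.

**Definition 1** (AoC and throughput [1]). Given a deadline $w>0$, task $k$ is *valid* if $T_k\le w$. Let $N(t)$ be the largest index of a valid task completed by time $t$, and put

$$c_{\rm hard}(t)=t-\tau_{N(t)},\qquad \Theta=\lim_{t\to\infty}\frac1t\int_0^tc_{\rm hard}(s)\,ds.\tag{2}$$

The *computation throughput* $\Xi$ is the long-run rate of valid tasks.

**Assumption 1.** Arrivals are Poisson with rate $\lambda\in(0,1)$. The vectors $(S_{k,v})_{v\in V}$ are independent copies of a vector $(S_v)_{v\in V}$, independent of the arrivals. The means $m_v=\mathbb ES_v$ are positive, $\max_vm_v=1$, and $\mathbb ES_v^2\le\sigma^2$ for every $v$. A task that finds the network empty is valid with positive probability.

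The condition $\max_vm_v=1$ only fixes the unit of time, so that $\lambda$ is the load $\rho$. We work in stationarity, with $\tau_0\le0<\tau_1$. Let $T$ be the delay of a typical task, and let $p(\lambda)=\Pr(T\le w)$. By ergodicity, $\Theta=\mathbb E\,c_{\rm hard}(0)$ and $\Xi=\lambda p(\lambda)$.

**Table I. Main notation**

| Symbol | Meaning |
|---|---|
| $\varepsilon$, $L$ | $1-\lambda$ and $\varepsilon^{-2}$ |
| $p(x)$ | probability of validity at arrival rate $x$, for the same service law and deadline |
| $p$, $q$ | $p(\lambda)$ and $1-p(\lambda)$ |
| $u_\lambda(s)$ | probability that a task arriving at time $s$ is valid if the network starts empty at time $0$; also defined for $\lambda=1$ |
| $B$ | the bottlenecks $\{v:m_v=1\}$, ordered by $\prec$ |
| $f\asymp g$ | $cg\le f\le Cg$ for positive constants $c,C$ |

### B. Insights

For Poisson arrivals, the approximation of [1] is

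$$\hat\Theta=\mathbb E[T\mid T\le w]+\frac1\Xi.\tag{3}$$

It describes valid tasks that are scattered independently in time. Under heavy load they come in clusters, because one valid task shows that the backlog is small. The gaps between clusters then exceed $1/\Xi$ by a factor comparable to the cluster size. The next section expresses this factor through the throughput curve.

## III. AoC under the Hard Deadline

In this section, we state the law for general service times, and then its extension to all deadlines for exponential service times.

### A. General Expression for $\Theta$

Define

$$J(\lambda)=\frac1\lambda+\int_0^\lambda\frac{p(x)}{(1-x)^3}\,dx.\tag{4}$$

**Theorem 1** (Freshness–throughput law). *Let Assumption 1 hold, and let $(1-\lambda)w\le K$. Then*

$$c\,\frac{J(\lambda)}{p(\lambda)}\le\Theta\le C\,\frac{J(\lambda)}{p(\lambda)},\tag{5}$$

*where $c>0$ depends only on $(n,\sigma,K)$ and $C$ only on $(n,\sigma)$. The upper bound holds without the restriction $(1-\lambda)w\le K$.*

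*Proof.* See Appendix C. ∎

The AoC depends on the joint law of all the delays, whereas $J/p$ involves only the chance that one task is on time. The main step in linking them is that steady state at load $\lambda$ resembles a critically loaded network observed for time $(1-\lambda)^{-2}$.

**Proposition 1** (Scaling relation). *Under Assumption 1, with constants depending only on $(n,\sigma)$,*

$$p(\lambda)\asymp u_1(L),\qquad u_\lambda(s)\asymp u_1(s)\quad(0\le s\le L).\tag{6}$$

*Proof.* See Appendix B. ∎

### B. Average AoC in Exponential Networks

Call the network *exponential* if the $S_v$ are independent exponential variables. Their rates $\mu_v=1/m_v$ may differ.

**Theorem 2.** *For an exponential network under Assumption 1 and every $w>0$,*

$$\Theta\asymp\frac1{\lambda(1-\lambda)}+\frac{1-p(\lambda)}{p(\lambda)}\,J(\lambda),\tag{7}$$

*with constants depending only on $n$.*

*Proof.* See Appendix D. ∎

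**Remark 1.** The first term in (7) is the order of the AoI. If $\lambda\ge1/2$ and $q\le1/2$, then (7) reads $\Theta\asymp\varepsilon^{-1}+q\varepsilon^{-2}$. Deadline misses therefore dominate the AoC as soon as $q\gg\varepsilon$, even if almost every task is valid.

## IV. AoC in Heavy Traffic

In this section, the graph, service law and deadline are fixed, and $\lambda\uparrow1$. Constants may depend on these fixed data.

### A. The Phase Transition

Let $(\beta_v)_{v\in B}$ be a two-sided driftless Brownian motion with covariances $\mathbb E[S_uS_v]$ per unit time. For $r\le t$, let

$$\hat Z(r,t)=\max\sum_{i=1}^m\big(\beta_{v_i}(t_i)-\beta_{v_i}(t_{i-1})\big),\tag{8}$$

where the maximum is over nonempty chains $v_1\prec\dots\prec v_m$ in $B$ and times $r=t_0\le\dots\le t_m=t$. Define

$$\begin{aligned}\psi(t)&=\Pr\big(\hat Z(-r,0)\le1\text{ for all }r\in[0,t]\big),\\ \hat W(t)&=\sup_{r\le t}\{\hat Z(r,t)-(t-r)\},\qquad H=\inf\{t\ge0:\hat W(t)=0\}.\end{aligned}\tag{9}$$

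These objects involve neither the deadline nor the service times outside $B$.

**Theorem 3** (Phase transition). *Under Assumption 1, the limit $\theta=-2\lim_{t\to\infty}\log\psi(t)/\log t$ exists and is finite. As $\lambda\uparrow1$,*

$$\Xi=\varepsilon^{\theta+o(1)},\qquad\Theta=\varepsilon^{-\max\{2,\theta\}+o(1)}.\tag{10}$$

*Moreover:*

*(i) If $\theta>2$, then $\Theta\asymp1/\Xi$.*

*(ii) If $\theta<2$, then $\varepsilon^2\Theta\to\mathbb EH\in(0,\infty)$.*

*(iii) If $B=\{v\}$, then $\theta=1$ and $\Theta\sim\mathbb E[S_v^2]/(2\varepsilon^2)$.*

*Proof.* See Appendix E. ∎

### B. Effect of the Deadline

The next result also covers the critical case $\theta=2$. We display the dependence on $w$.

**Theorem 4** (Dichotomy). *Let Assumption 1 hold for the deadline $w$. For each fixed $w'>w$ there is $C$ such that*

$$0\le\Theta(w)-\Theta(w')\le C/\Xi(w),\qquad 1/2\le\lambda<1.\tag{11}$$

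*As $\lambda\uparrow1$, exactly one of the following holds:*

*(i) $\Theta(w)\asymp1/\Xi(w)$.*

*(ii) $\Theta(w)\Xi(w)\to\infty$, and $\Theta(w')/\Theta(w)\to1$ for every fixed $w'>w$.*

*Proof.* See Appendix F. ∎

### C. Classification of Exponential Networks

Bottlenecks are *in series* if they are pairwise comparable under $\prec$, and *in parallel* if they are pairwise incomparable. Faster nodes may lie anywhere in the graph.

**Theorem 5** (Classification). *For an exponential network under Assumption 1 and a fixed $w>0$, Table II gives the behavior as $\lambda\uparrow1$. In particular, $\Theta\asymp1/\Xi$ if and only if $B$ is none of the first four patterns.*

**Table II. Throughput and AoC in heavy traffic**

| Bottleneck set $B$ | $\theta$ | Average AoC $\Theta$ |
|---|---|---|
| one node | $1$ | $\sim\varepsilon^{-2}$ |
| two in parallel | $3/2$ | $\sim\mathbb E[H]\,\varepsilon^{-2}$ |
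| three in parallel | $<2$ | $\sim\mathbb E[H]\,\varepsilon^{-2}$ |
| two in series | $2$ | $\asymp\varepsilon^{-2}\log(1/\varepsilon)$ |
| every other pattern | $>2$ | $\asymp1/\Xi$ |

*If $B$ consists of $d$ nodes in series, then $\Xi\asymp\varepsilon^d$.*

*Proof.* See Appendix G. ∎

Thus three bottlenecks in series make throughput a proxy for freshness, while four are needed in parallel. For three in parallel, the numerical value in [13] gives $\theta\approx1.83$. Restoring the unit of time in Theorems 4 and 5 gives the following.

**Corollary 1.** *Consider the M/M/1–M/M/1 system of [1], with fixed rates $\mu_t,\mu_c$ and a fixed deadline. Let $\lambda\uparrow\mu=\min\{\mu_t,\mu_c\}$. Then*

$$\Theta\sim\frac{\mu}{(\mu-\lambda)^2}\quad\text{if }\mu_t\ne\mu_c,\qquad\Theta\asymp\frac{\mu}{(\mu-\lambda)^2}\log\frac{\mu}{\mu-\lambda}\quad\text{if }\mu_t=\mu_c.$$

*In both cases, any two fixed deadlines give asymptotically equal values of $\Theta$.*

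**Remark 2.** Approximation (3) was proposed for light traffic. In heavy traffic it is too small by a factor of order $1/(1-\rho)$ in the first case and $\log(1/(1-\rho))$ in the second, where $\rho=\lambda/\mu$.

## V. Conclusion and Future Directions

For Poisson arrivals, finite-variance service and deadlines of order at most $1/(1-\rho)$, the throughput curve determines the hard-deadline AoC of any finite task graph up to constants. With a fixed deadline, heavy traffic has two regimes. In one, the AoC follows the inverse throughput. In the other, it is much larger, and a fixed extension of the deadline has no first-order effect.

Three questions remain: (1) the exact leading behavior when $\theta\ge2$; (2) the dependence of the constants on the size of the graph; and (3) renewal arrivals, for which our Poisson arguments need replacements.

## Appendix A. Preliminary Lemmas

Unless stated otherwise, $c,C$ are positive constants that depend only on $(n,\sigma)$. Note that $\sigma\ge1$. We write $u=u_\lambda$.

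We use two facts about Poisson processes [17]. Harris's inequality says that two *decreasing* events, meaning events preserved by deleting points, are positively correlated. Mecke's formula says that tasks with a given property arrive with intensity $\lambda g(t)$, where $g(t)$ is the probability that an extra task inserted at time $t$ has the property.

### A. Paths

For a bounded interval $I$, let $X_v(I)=\sum_{\tau_k\in I}S_{k,v}$. A *path* in $I$ consists of a nonempty chain $v_1\prec\dots\prec v_m$ and times $\inf I=t_0\le\dots\le t_m=\sup I$. Its weight is $\sum_iX_{v_i}([t_{i-1},t_i]\cap I)$. Let $Z(I)$ be the largest weight.

Adding tasks cannot decrease $Z(I)$. Splitting a path shows that $Z(I\cup I')\le Z(I)+Z(I')$ for adjacent disjoint intervals. Iterating (1) gives

$$T_k=W(\tau_k),\qquad W(t)=\sup_{r\le t}\{Z([r,t])-(t-r)\}\ge0.\tag{12}$$

Let $W_R(t)$ be $W(t)$ computed after deleting all tasks that arrive by time $R$. For $t>R$, subadditivity gives

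$$W_R(t)\le W(t)\le\max\{W_R(t),\ W(R)+Z((R,t])-(t-R)\}\le W(R)+W_R(t).\tag{13}$$

Write $Z(t)=Z([-t,0))$. Let $Z^+(t)$ be $Z([-t,0])$ with an extra *tagged* task inserted at time $0$. We may take $T=\sup_{t\ge0}\{Z^+(t)-t\}$. Put

$$E_s=\{Z^+(t)\le t+w\text{ for all }t\in[0,s]\}.$$

Then $u_\lambda(s)=\Pr(E_s)$. It is nonincreasing in $\lambda$ and $s$, and tends to $p(\lambda)$ as $s\to\infty$.

Let $M_v(t)=X_v([-t,0))-\lambda m_vt$, $M_v^*(t)=\sup_{r\le t}|M_v(r)|$ and $M^*=\max_vM_v^*$. A path has at most $n$ pieces. Together with Kolmogorov's inequality, this gives

$$Z(t)\le\lambda t+2nM^*(t),\qquad\Pr(M^*(t)>x)\le n\sigma^2t/x^2.\tag{14}$$

**Lemma 1.** *(a) For $\lambda\le1$ and $s\ge1$, $\Pr(Z(t)\le t-\sqrt s\text{ for all }t\in[s,2s])\ge c$.*

*(b) For $\lambda<1$ there is a random variable $\ell\ge0$ with $\mathbb E\ell\le CL$ and*

$$Z(t)\le t-\varepsilon(t-\ell)/2\quad\text{for all }t\ge0.\tag{15}$$

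*For a fixed service law, the variables $\varepsilon^2\ell$, $0<\lambda<1$, are uniformly integrable. The same statements hold for $Z((0,t])$, with a variable $\ell'$ that has the law of $\ell$.*

*Proof.* (a) The event is decreasing, so take $\lambda=1$. Let $a=1+4n^{3/2}\sigma$. If $s\le a^2$, it suffices that $[-2s,0)$ contains no task, which has probability at least $e^{-2a^2}$.

If $s>a^2$, put $\lambda'=1-a/\sqrt s$. At rate $\lambda'$, (14) shows that $2nM^*(2s)\le(a-1)\sqrt s$ with probability at least $1/2$, and that the event then holds. The likelihood ratio of rate $\lambda'$ to rate $1$ on $[-2s,0)$ has second moment $e^{2s(1-\lambda')^2}=e^{2a^2}$. By Cauchy–Schwarz, the event has probability at least $e^{-2a^2}/4$ at rate $1$.

(b) Put $\delta=\varepsilon/(4n)$, $\ell_v=\sup\{t:M_v^*(t)>\delta t\}$ and $\ell=\max_v\ell_v$, with $\sup\emptyset=0$. Then $M^*(t)\le\delta\max\{t,\ell\}$, and (14) gives (15).

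Fix $v$, write $S=S_v$, and let $t_j=2^{j+2}\sigma^2/\delta^2$. If $\ell_v>t_{j-1}$ and $\ell_v\le t_j$, then $M_v^*(t_j)>\delta t_j/2$. If $\ell_v=\infty$, this happens for infinitely many $j$.

For $t=t_j$, remove the jumps larger than $\delta t$. Such a jump occurs by time $t$ with probability at most $t\Pr(S>\delta t)$. Their compensator is at most $t\,\mathbb E[S;S>\delta t]\le\sigma^2/\delta\le\delta t/4$. Doob's inequality for the fourth moment of the remaining martingale gives

$$\Pr\big(M_v^*(t)>\delta t/2\big)\le t\Pr(S>\delta t)+4^4\,\frac{t\,\mathbb E[S^4;S\le\delta t]+3t^2\sigma^4}{(\delta t)^4}.$$

Multiply by $t_j$ and sum the geometric series over $j>i$ inside the expectations. Since $\delta t_{i+1}\ge2^i$, we get

$$\mathbb E[\ell_v;\ell_v>t_i]\le C\delta^{-2}\Big(\mathbb E\big[S^2\min\{1,4^{-i}S^2\}\big]+2^{-i}\Big).$$

Taking $i=0$ bounds the mean. Letting $i\to\infty$ gives uniform integrability. The forward proof is identical. ∎

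In particular, $W(0)\le\varepsilon\ell/2$. Since $T\le W(0)+Z^+(0)$, both $\mathbb EW(0)$ and $\mathbb ET$ are at most $C/\varepsilon$.

### B. Validity over Different Time Scales

For $b\ge0$, call a task arriving at time $t>0$ *$b$-good* if

$$W_0(t)\le w\quad\text{and}\quad b+Z((0,t])-t\le w.$$

Let $Y_b$ be the first $b$-good arrival time. Such tasks have intensity $\lambda u^b(t)$, where

$$u^b(t)=\Pr\big(E_t\cap\{Z^+(t)\le t+w-b\}\big).$$

We will use the following *restart property*. If $R$ is a finite stopping time, the tasks after $R$ form a fresh Poisson process. If $W(R)\le b$, then by (13) every $b$-good task of that process is valid.

**Lemma 2.** *For $\lambda\le1$:*

*(a) $u(2s)\ge cu(s)$ for all $s>0$.*

*(b) $u^b(t)\ge cu(t)$ for $t\ge\max\{1,b^2\}$.*

*(c) If $\lambda<1$, then $p\ge u(s)\Pr(\ell\le s)$.*

*Proof.* On $E_s$ we have $Z^+(0)\le w$, hence $Z^+(t)\le Z(t)+w$ for every $t$. Given the tagged task's service vector, $E_s$ is decreasing. Harris's inequality therefore gives, for $s\le s'\le\infty$,

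$$u(s')\ge u(s)\Pr\big(Z(t)\le t\text{ for all }t\in[s,s']\big).\tag{16}$$

With (15), this proves (c). With Lemma 1(a), it proves (a) for $s\ge1$. For $s<1$, require that no task arrives in $[-2s,-s)$. For (b), apply Harris's inequality and Lemma 1(a) to $E_t\cap\{Z(t)\le t-b\}$. ∎

The next lemma controls the input conditionally on $E_s$, however rare that event is.

**Lemma 3.** *Let $X$ be either $X_v([-s,0))$ or the number of tasks in $[-s,0)$. For $\lambda\le1$, $s>0$ and $x\ge0$,*

$$\Pr\big(\mathbb EX-X>x\sqrt s\ \big|\ E_s\big)\le Ce^{-cx^2}.$$

*Proof.* Assume $x\ge1$. Put $s_j=2^{-j}s$, and let $F_j$ be the contribution of $[-s_j,-s_{j+1})$ to $\mathbb EX-X$, for $j\ge0$. The jumps are nonnegative, and $e^{-z}\le1-z+z^2/2$ for $z\ge0$. Chernoff's bound thus gives

$$\Pr(F_j>y)\le\exp\big(-y^2/(2\sigma^2s_{j+1})\big).$$

The variable $F_j$ is independent of $E_{s_{j+1}}$, which contains $E_s$. By Lemma 2(a),

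$$\Pr(F_j>y\mid E_s)\le\frac{u(s_{j+1})}{u(s)}\Pr(F_j>y)\le C^{j+1}\Pr(F_j>y).$$

The numbers $y_j=(1-2^{-1/4})2^{-j/4}x\sqrt s$ sum to $x\sqrt s$. A union bound gives $\sum_jC^{j+1}\exp(-cx^22^{j/2})$. This is at most $C'e^{-c'x^2}$, because $x^22^{j/2}\ge(x^2+2^{j/2})/2$. ∎

### C. The First Valid Task

Let $Y$ be the first valid arrival time after $0$ in the stationary network.

**Lemma 4.** *Let $(Y_*,g)$ be either $(Y,p)$ or $(Y_b,u^b)$. Then*

$$\lambda\int_0^tg(s)\,ds\le\mathbb E\Big[\mathbf 1_{\{Y_*\le t\}}\Big(1+\lambda\int_0^{t-Y_*}u(s)\,ds\Big)\Big],\tag{17}$$

$$p\,\mathbb EY_*\le\frac1\lambda+\int_0^\infty\big(u(s)-g(s)\big)\,ds.\tag{18}$$

*Also,*

$$\mathbb EY_b\le4(b-w)^+/\varepsilon+CL+2\,\mathbb EY.\tag{19}$$

*Proof.* The left side of (17) is the mean number of tasks of the given class in $(0,t]$. Each one after the first, arriving at a time $\tau$, satisfies $W_{Y_*}(\tau)\le w$. The strong Markov property at $Y_*$ and Mecke's formula give (17).

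Since $u\ge p$, the right side of (17) is at most $1+\lambda\int_0^tu-\lambda p\,\mathbb E\min\{Y_*,t\}$. Letting $t\to\infty$ gives (18).

Suppose $t/2\ge\ell'+2(b-w)^+/\varepsilon$. By Lemma 1(b), every valid task in $(t/2,t]$ is then $b$-good. By stationarity,

$$\Pr(Y_b>t)\le\Pr\big(\ell'+2(b-w)^+/\varepsilon>t/2\big)+\Pr(Y>t/2).$$

Integration gives (19). ∎

Fix a bottleneck $v$, and let $W^*$ be (12) with only that node. Then $W^*\le W$ is a stationary M/G/1 workload. By the Pollaczek–Khinchine formula, $W^*(0)$ is a sum of independent terms with density $\Pr(S_v>x)\le1$, and the number of terms is geometric with ratio $\lambda$. In particular, $\mathbb EW^*(0)\ge\lambda/(2\varepsilon)$.

Each term is at least $1/2$ with probability at least $1/2$. The number of such terms is therefore geometric with ratio at least $(1-\varepsilon)/(1+\varepsilon)$. This ratio is at least $e^{-3\varepsilon}$ when $\varepsilon\le1/2$. Hence

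$$\Pr\big(W^*(0)\ge x/\varepsilon\big)\ge e^{-6x-2},\qquad x\ge0,\ \lambda\ge1/2.\tag{20}$$

**Lemma 5.** *Let $\Delta$ be the average AoI, that is, $\Theta$ for $w=\infty$. Then $\Delta\asymp1/(\lambda\varepsilon)$, and*

$$\max\{\Delta,\mathbb EY\}\le\Theta\le\mathbb EY+\min\{\Delta,w\}.\tag{21}$$

*Proof.* Let $c_\infty(t)$ be the AoI. Both $\{c_\infty(0)>x\}$ and $\{\tau_1'>x\}$ say that no task arrives and completes within a given interval of length $x$. Hence $\Delta=\mathbb E\tau_1'$. The order of $\Delta$ follows from

$$\max\{\tau_1,W^*(0)\}\le\tau_1'\le\tau_1+W(0)+\sum_vS_{1,v}.$$

Let $Y^-(t)$ be the time since the last valid arrival before $t$. By stationarity it has the law of $Y$. Clearly $c_{\rm hard}(0)\ge\max\{c_\infty(0),Y^-(0)\}$.

A valid task that arrives by time $-w$ is complete by time $0$, so $c_{\rm hard}(0)\le w+Y^-(-w)$. If $c_\infty(0)\le w$, the last completed task is valid, and $c_{\rm hard}(0)=c_\infty(0)$. Thus $c_{\rm hard}(0)\le\min\{c_\infty(0),w\}+Y^-(-w)$. Take expectations. ∎

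## Appendix B. Proof of Proposition 1

Let $s\le L$. If $\lambda\le1/2$, then $s\le4$ and

$$e^{-4}u(0)\le u_1(s)\le u_\lambda(s)\le u(0).$$

Suppose $\lambda\ge1/2$, and let $X$ count the tasks in $[-s,0)$. Differentiating the Poisson likelihood in the rate $x$ and applying Lemma 3 gives

$$-\frac{\partial}{\partial x}\log u_x(s)=\frac1x\,\mathbb E_x[xs-X\mid E_s]\le C\sqrt s,\qquad 1/2\le x\le1.$$

Hence $u_1(s)\le u_\lambda(s)\le e^{C\varepsilon\sqrt s}u_1(s)\le e^Cu_1(s)$. This proves the second relation in (6).

By Markov's inequality, $\Pr(\ell\le CL)\ge1/2$ for a suitable $C$. Lemma 2(c) and (a) now give

$$u_\lambda(L)\ge p\ge\tfrac12u_\lambda(CL)\ge cu_\lambda(L),$$

which proves the first relation. ∎

## Appendix C. Proof of Theorem 1

Put $G=\int_0^Lu_\lambda(s)\,ds$. Apply Proposition 1 at each rate $x\le\lambda$ in (4), and substitute $s=(1-x)^{-2}$. Since $\int_0^1u_1\le1/\lambda$,

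$$J\asymp\frac1\lambda+\int_0^Lu_1(s)\,ds\asymp\frac1\lambda+G.\tag{22}$$

**Step 1. The upper bound.** By Lemma 2(c), $u(s)-p\le u(L)\Pr(\ell>s)$ for $s\ge L$. Therefore

$$\int_0^\infty(u-p)\le G+u(L)\,\mathbb E\ell\le CG.$$

By (18), $\mathbb EY\le CJ/p$. Since $p(x)\ge p$ for $x\le\lambda$, we also have

$$J/p\ge1/\lambda+(L-1)/2\ge1/(2\lambda\varepsilon).\tag{23}$$

Lemma 5 now gives the upper bound.

**Step 2. A valid task starts a cluster.** Put $s_0=\max\{1,w^2\}$. We first show that $u(s_0)\ge cu(0)$.

If $w\le4n$, use $u(s_0)\ge e^{-s_0}u(0)$. If $w>4n$, then $\Pr(Z^+(0)>w/2)\le1/2$, because $\mathbb EZ^+(0)\le n$. For $s=w^2/(64n^3\sigma^2)$, (14) gives $\Pr(2nM^*(s)>w/2)\le1/4$. Thus $u(s)\ge1/4$, and Lemma 2(a) gives $u(s_0)\ge c$.

It follows that $\int_0^{s_0}u\le C\int_{s_0}^{2s_0}u$. By Lemma 2(b),

$$\int_0^tu^w\ge c\int_0^tu,\qquad t\ge2s_0.$$

Since $W(Y)\le w$, the restart property applies at $Y$ with $b=w$. Counting valid tasks in $(0,2t]$ gives $2\lambda pt\ge\Pr(Y\le t)\,\lambda\int_0^tu^w$. Hence

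$$\Pr(Y\le t)\le C_1pt/G\quad\text{for }t\ge t_0:=\max\{2s_0,L\}.\tag{24}$$

**Step 3. The lower bound.** Constants may now depend on $K$. Since $\varepsilon w\le K$, we have $t_0\le CL$.

We claim that $\mathbb EY\ge cL$. For $\lambda\le1/2$, this follows from $\mathbb EY\ge1/\lambda$. For $\lambda\ge1/2$, observe that

$$W(t)\ge W^*(0)+X_v((0,t])-t.$$

The right side has drift $-\varepsilon$ and no downward jumps. By Wald's identity, its mean time to reach $(-\infty,w]$ is $\mathbb E(W^*(0)-w)^+/\varepsilon$. This is a lower bound on $\mathbb EY$, and it is at least $cL$ by (20) with $x=K+1$.

Let $t_1=G/(2C_1p)$. If $t_1\ge t_0$, then (24) gives $\mathbb EY\ge t_1/2$. Otherwise $G/p\le CL\le C'\,\mathbb EY$. In both cases, $\mathbb EY\ge cG/p$.

Finally, $\Pr(Y\le t)\le\lambda pt$ gives $\mathbb EY\ge1/(2\lambda p)$. Equations (21) and (22) complete the proof. ∎

## Appendix D. Proof of Theorem 2

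Here we may take $\sigma^2=2$. Choose $K=K(n)\ge1$ such that $\mathbb ET\le K/(2\varepsilon)$.

**Step 1. The case $\varepsilon w\le K$.** By Theorem 1, $\Theta\asymp J/p=J+qJ/p$. By (23), this is at least a constant times the right side of (7). For the reverse inequality, $J\le C/\lambda$ if $\lambda\le1/2$. If $\lambda\ge1/2$, then $q\ge c$ by (20), since $T\ge W^*(0)$.

From now on, assume $\varepsilon w>K$. Then $p(x)\ge1/2$ for all $x\le\lambda$. Thus $J\asymp1/\lambda+L$, and the right side of (7) has order $1/(\lambda\varepsilon)+qL$. By Lemma 5, it suffices to prove that $\mathbb EY\le C(1/\lambda+qL)$, and that $\mathbb EY\ge cqL$ when $\lambda\ge1/2$.

For a chain $Q\subseteq V$, let $T_Q$ be the delay in the tandem formed by $Q$. By (12), $T=\max_QT_Q$. We use two classical facts about exponential tandems:

- $T_Q$ is a sum of independent exponential variables with rates $\mu_v-\lambda$, $v\in Q$ [18].
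- Given the arrivals, the law of the departure process does not depend on the order of the servers [19].

The second fact passes from initially empty to stationary tandems by moving the starting time to $-\infty$.

**Step 2. The upper bound.** By memorylessness, $\mathbb E[T_Q-w\mid T_Q>w]\le n/\varepsilon$. Summing over chains gives $\mathbb E(T-w)^+\le Cq/\varepsilon$.

Moving the first arrival after $0$ back to time $0$ cannot reduce its delay. Hence $T_1$ is stochastically at most $T$. If $T_1>w$, restart at $\tau_1$ and use (19) with $b=T_1$. This gives

$$\mathbb EY\le\frac1\lambda+\frac{4\,\mathbb E(T-w)^+}{\varepsilon}+q\,(CL+2\,\mathbb EY).$$

Step 1 of Appendix C gives $\mathbb EY\le C(1/\lambda+L)$. Inserting this on the right proves the upper bound.

**Step 3. The lower bound.** Choose a chain with $q_Q:=\Pr(T_Q>w)\ge2^{-n}q$. Let $v$ be its slowest node, and put $\delta=\mu_v-\lambda$. A single bottleneck gives $q\ge e^{-\varepsilon w}$, while Chernoff's bound gives $q_Q\le2^ne^{-\delta w/2}$. Since $\varepsilon w>1$, these inequalities imply $\delta\le C\varepsilon$.

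Deleting the nodes outside $Q$ cannot increase $Y$. In the remaining tandem, place $v$ last, which does not change the law of $Y$. Then $\tau_k'\ge\tau_0'+X_v((0,\tau_k])$ for $k\ge1$. By Wald's identity,

$$\mathbb EY\ge\frac{\mathbb E(\tau_0'-w)^+}{1-\lambda/\mu_v}\ge\delta^{-2}\Pr(\tau_0'>w+1/\delta).$$

Here $\tau_0'=\tau_0+T_0$. The variable $-\tau_0$ is exponential with rate $\lambda$, and $T_0$ is an independent copy of $T_Q$.

For $\lambda\ge1/2$, we have $\Pr(-\tau_0\le1/\delta)\ge c$, since $\delta\le C$. Also $\Pr(T_Q>w+2/\delta)\ge e^{-2}q_Q$, because $T_Q$ has an independent exponential summand of rate $\delta$. Thus $\mathbb EY\ge cq_Q/\delta^2\ge c'qL$. ∎

## Appendix E. Proof of Theorem 3

Constants may now depend on the fixed network and deadline. Theorem 1 with $K=w$, together with (6) and (22), gives

$$\Xi\asymp u_1(L),\qquad\Theta\,\Xi\asymp1+\int_0^Lu_1(s)\,ds,\qquad\lambda\ge1/2.\tag{25}$$

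**Step 1. A Brownian limit.** Let $s\to\infty$ with $\lambda=1-a/\sqrt s$, where $a\in\{0,1\}$. We claim that

$$\frac{Z([sr,st])-s(t-r)}{\sqrt s}\ \Rightarrow\ \hat Z(r,t)-a(t-r)\tag{26}$$

uniformly on compact subsets of $\{r\le t\}$. The same holds for $Z_B$, the maximum over paths that use only nodes of $B$.

By Donsker's theorem and a Skorokhod coupling, the centered work processes converge locally uniformly, after rescaling, to a Brownian motion. Its $B$-coordinates are $\beta$. The rescaled centered weight of a path is a sum of at most $n$ increments of these processes, minus

$$\sqrt s\sum_i(1-\lambda m_{v_i})(t_i-t_{i-1}),$$

where the $t_i$ are rescaled times. The coefficient $\sqrt s(1-\lambda m_v)$ equals $a$ on $B$ and tends to infinity outside $B$. Paths within $B$ therefore give the stated limit.

The increments are bounded on compact sets. Hence an optimal path spends rescaled time $o(1)$ outside $B$, uniformly in its endpoints. Reassigning this time to neighboring bottlenecks on the chain loses $o(1)$, by uniform continuity of the limit. If the chain has no bottleneck, then $t-r=o(1)$, and its value is at most $o(1)$. This proves (26).

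**Step 2. Two ratio bounds.** Take $\lambda=1$ and $A>1$. By subadditivity, the event in (16) with $s'=As$ contains the intersection of the independent events

$$\{Z(s)\le s-\sqrt s\}\quad\text{and}\quad\{Z([-s-t,-s))\le t+\sqrt s\text{ for all }t\le As\}.$$

Lemma 1(a), (26) and Brownian scaling give

$$\liminf_{s\to\infty}\frac{u_1(As)}{u_1(s)}\ge c\,\Pr\Big(\sup_{r\le A}\hat Z(-r,0)<1\Big)\ge c\,\psi(4A).\tag{27}$$

In the other direction, extending the last piece of a path gives

$$Z(s+t)\ge Z_B([-s-t,-s))+\min_{v\in B}X_v([-s,0)).$$

By Lemma 3, given $E_s$, the minimum is at least $s-x\sqrt s$ except with probability $Ce^{-cx^2}$. When this holds and $s\ge w^2$, the event $E_{(A+1)s}$ forces

$$Z_B([-s-t,-s))\le t+(x+1)\sqrt s\quad\text{for all }t\le As.$$

This last event is independent of $E_s$. By (26),

$$\limsup_{s\to\infty}\frac{u_1((A+1)s)}{u_1(s)}\le Ce^{-cx^2}+\psi\Big(\frac A{(x+1)^2}\Big).\tag{28}$$

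The constants in (27) and (28) do not depend on $A$ or $x$.

**Step 3. The exponent.** Let $\gamma_-\le\gamma_+$ be the lower and upper limits of $-\log u_1(s)/\log s$. They are finite by Lemma 2(a). Define $g_-\le g_+$ in the same way from $\psi$.

Iterating (27) gives $\gamma_+\le-\log(c\psi(4A))/\log A$ for every $A>1$. Hence $\gamma_+\le g_-$.

Next, iterate (28) with $x=\log A$. Its first term decays faster than every power of $A$, and $A/(1+\log A)^2=A^{1-o(1)}$ takes all large values. Hence $\gamma_-\ge g_+$.

All four numbers therefore equal $\theta/2$, and $u_1(s)=s^{-\theta/2+o(1)}$. With (25), this proves (10) and part (i).

**Step 4. Bounds when $\theta<2$.** Fix $\gamma\in(\theta/2,1)$. Choose $A$ so that the right side of (27) exceeds $A^{-\gamma}$. Iteration gives $u_1(s)\le C(t/s)^\gamma u_1(t)$ for $0<s\le t$ and $t\ge1$. Since $u_1$ is positive,

$$1+\int_0^tu_1\le C\,t\,u_1(t),\qquad t\ge1.\tag{29}$$

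By (25), $\Theta\asymp L$. Let $\lambda\ge1/2$, $b\ge1$ and $2b^2\le L$. Then (17), Lemma 2(b), (6) and (29) give

$$\Pr(Y_b\le2b^2)\ge\frac{\lambda\int_{b^2}^{2b^2}u^b}{1+\lambda\int_0^{2b^2}u}\ge c_0>0.\tag{30}$$

**Step 5. A small backlog soon produces a valid task.** Fix $\eta>0$, $A>1$ and an integer $m\ge1$ with $2mA^{2m}\eta^2\le1$. Take $\varepsilon$ so small that $\eta/\varepsilon\ge\max\{1,w\}$. Define

$$R_0=\inf\{t\ge0:W(t)\le\eta/\varepsilon\},\qquad b_j=A^j\eta/\varepsilon,\qquad R_{j+1}=R_j+2b_j^2.$$

Then $R_0\le Y$. By (14),

$$\Pr\big(W_{R_j}(R_{j+1})>(A-1)b_j\big)\le C/(A-1)^2.$$

If none of these events occurs for $j<m$, then (13) gives $W(R_j)\le b_j$ for all $j\le m$.

By (30), the intervals $(R_j,R_{j+1}]$, $j<m$, independently contain a $b_j$-good task of the process restarted at $R_j$, each with probability at least $c_0$. The restart property gives

$$\Pr(Y>R_m)\le(1-c_0)^m+\frac{Cm}{(A-1)^2},\qquad\varepsilon^2(R_m-R_0)\le2mA^{2m}\eta^2.$$

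Given $\zeta\in(0,1)$, choose first $m$, then $A$, and then $\eta$. For all small $\varepsilon$, we obtain

$$\Pr\big(\varepsilon^2(Y-R_0)>\zeta\big)\le\zeta.\tag{31}$$

**Step 6. The limit.** For $r<0\le t$, Lemma 1(b) gives

$$Z([r,t])-(t-r)\le\varepsilon(\ell+\ell'-|r|)/2.$$

Thus only $r\ge-(\ell+\ell')$ matters in (12), and $\varepsilon^2(\ell+\ell')$ is tight. For bounded $t$, the supremum in (9) also localizes, because Brownian motion grows sublinearly. Hence $\hat W$ is continuous, and (26) with $a=1$ gives $\varepsilon W(L\,\cdot)\Rightarrow\hat W$ locally uniformly on $[0,\infty)$.

Since $Y\ge R_0$, for each small $\eta$ we have

$$\liminf\Pr(\varepsilon^2Y>x)\ge\Pr\Big(\min_{[0,x]}\hat W>\eta\Big).$$

The right side tends to $\Pr(H>x)$ as $\eta\downarrow0$. Conversely, (31) gives

$$\liminf\Pr(\varepsilon^2Y\le x+\zeta)\ge\Pr\Big(\min_{[0,x]}\hat W<\eta\Big)-\zeta\ge\Pr(H\le x)-\zeta.$$

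Hence $\varepsilon^2Y\Rightarrow H$.

To pass to means, restart at $t=xL$. By (19) and $\mathbb EY\le CL$,

$$\mathbb E(\varepsilon^2Y-x)^+\le\mathbb E\big[\mathbf 1_{\{Y>xL\}}\big(4\varepsilon W(xL)+C\big)\big].$$

We have $\Pr(Y>xL)\le C/x$. The variable $\varepsilon W(xL)$ has the law of $\varepsilon W(0)\le\varepsilon^2\ell/2$, which is uniformly integrable. The right side therefore tends to $0$ as $x\to\infty$, uniformly in $\lambda\ge1/2$.

Thus $\varepsilon^2\,\mathbb EY\to\mathbb EH$. Since $|\Theta-\mathbb EY|\le w$ and $\Theta\asymp L$, part (ii) follows.

If $B=\{v\}$, the reflection principle gives $\psi(t)\asymp t^{-1/2}$ for large $t$, so $\theta=1$. The process $\hat W$ is then a stationary reflected Brownian motion with drift $-1$ and variance $\mathbb ES_v^2$. Hence $\mathbb EH=\mathbb E\hat W(0)=\mathbb E[S_v^2]/2$, which proves part (iii). ∎

## Appendix F. Proof of Theorem 4

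A longer deadline only adds valid tasks, so $\Theta(w')\le\Theta(w)$.

Restart at the first arrival after $0$ that is valid for the deadline $w'$. At that time $W\le b:=w'$. By (21),

$$\Theta(w)\le w+\Theta(w')+\mathbb EY_b,$$

where $Y_b$ refers to the deadline $w$. By (18), inequality (11) follows once we bound $\int_0^\infty(u-u^b)$ uniformly in $\lambda\ge1/2$.

The difference $u(s)-u^b(s)$ is the probability of $E_s\cap\{Z^+(s)>s+w-b\}$. Consider the independent event that the tasks in $[-s-1,-s)$ bring more than $b+1$ units of work to every node. Since all $m_v>0$, its probability is at least some $c>0$, uniformly in $\lambda\ge1/2$.

If both events occur, extend the first piece of an optimal path back to time $-s-1$. This gives $Z^+(s+1)>s+1+w$, so $E_s$ holds and $E_{s+1}$ fails. Therefore

$$c\,\big(u(s)-u^b(s)\big)\le u(s)-u(s+1).$$

The right side has integral at most $1$, which proves (11).

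If $\int_0^\infty u_1<\infty$, then (25) gives alternative (i). Otherwise $\Theta(w)\Xi(w)\to\infty$, and dividing (11) by $\Theta(w)$ gives alternative (ii). ∎

## Appendix G. Proof of Theorem 5

**Step 1. Bottlenecks in series.** Suppose $B$ is a chain of $d$ nodes. The delay is at least the delay through $B$ alone, which is a sum of $d$ independent exponential variables of rate $\varepsilon$. Hence $p\le(\varepsilon w)^d$.

Extending $\prec$ to a total order on $V$ only adds paths. The resulting tandem gives

$$p\ge\prod_{v\in V}\big(1-e^{-(\mu_v-\lambda)w/n}\big)\ge c\,\varepsilon^d.$$

Thus $p(x)\asymp(1-x)^d$ on $[0,1)$, and $\theta=d$. For $d=2$, we get $J\asymp\log(1/\varepsilon)$, and Theorem 1 gives the fourth row of Table II. Theorem 3(iii) gives the first row.

**Step 2. Bottlenecks in parallel.** On $B$ we have $\mathbb E[S_uS_v]=1+\mathbf 1_{\{u=v\}}$. The backward increments of $\beta_v$ can therefore be written as $\xi_v-\xi_0$, with independent standard Brownian motions $\xi_0$ and $\xi_v$, $v\in B$. For $d$ parallel bottlenecks,

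$$\psi(t)=\Pr\big(\xi_v(r)\le1+\xi_0(r)\text{ for all }v\in B,\ r\le t\big).$$

This is the survival probability of a Brownian prey that starts one unit ahead of $d$ Brownian predators. It is asymptotic to a constant times $t^{-a(d)}$, where

$$a(2)=3/4,\qquad a(3)<1<a(4)$$

by [13, Secs. 2 and 3]. Thus $\theta=2a(d)$, and Theorem 3(ii) gives the second and third rows.

Adding nodes or order relations to $B$ can only increase $\hat Z$, and hence $\theta$. Every $B$ with at least four nodes therefore has $\theta\ge2a(4)>2$.

**Step 3. Three bottlenecks, not all in parallel.** By the same monotonicity, it suffices to treat two nodes in series together with a third, incomparable node. As a process in $t$, $\hat Z(-t,0)$ then has the law of

$$\max\Big\{\xi_2(t)+\sup_{r\le t}\big(\xi_1(r)-\xi_2(r)\big),\ \xi_3(t)\Big\}-\xi_0(t).$$

Put $U=(\xi_1+\xi_2)/\sqrt2$ and $D=(\xi_1-\xi_2)/\sqrt2$. The first term in the maximum equals $(U+2\sup D-D)/\sqrt2$. By Pitman's theorem [22], the process $2\sup D-D$ has the law of the norm of a three-dimensional Brownian motion. It is independent of $(\xi_0,U,\xi_3)$.

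Consequently, $\psi$ is the survival probability of a standard Brownian motion $(x_0,x_1,y,x_3)\in\mathbb R\times\mathbb R\times\mathbb R^3\times\mathbb R$, started at $(1,0,0,0)$, in the convex cone

$$\mathcal K_2=\mathcal K_1\cap\{x_3<x_0\},\qquad\text{where }\mathcal K_1=\{x_1+|y|<\sqrt2\,x_0\}.$$

For a proper open convex cone in $\mathbb R^k$, the survival probability from an interior point is asymptotic to a constant times $t^{-\alpha/2}$ [20], [21]. Here $\alpha>0$, and $\alpha(\alpha+k-2)$ is the first Dirichlet eigenvalue of the cone's section of the unit sphere.

The function $(\sqrt2x_0-x_1)^2-|y|^2$ is harmonic and homogeneous of degree two. It is positive in $\mathcal K_1$ and vanishes on its boundary. Hence $\alpha(\mathcal K_1)=2$.

The section of $\mathcal K_1$ is connected, and the section of $\mathcal K_2$ omits a nonempty open part of it. By strict domain monotonicity of the first eigenvalue, $\theta=\alpha(\mathcal K_2)>2$.

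Every pattern outside the first four rows thus has $\theta>2$, and Theorem 3(i) gives the last row. In each of the first four rows, the estimates above give $\Theta\Xi\to\infty$. ∎
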